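# What a Client Learns from Client-only Gibbs Sampling over a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the participants in a client-only Gibbs sampler for $\exp(-\sum_{i=1}^n f_i(x))$ can learn about one another's potentials from the messages they receive. With step size $\eta$, one sample takes about $\eta^{-1}$ steps. We prove that during $o(\eta^{-2})$ steps a coalition learns only one weighted sum of the potentials per observed client, the weights being hitting probabilities of a random walk. The bound is non-asymptotic: at the step size already prescribed for accuracy $\epsilon$, a full run leaks $\tilde O(\epsilon)$ in total variation beyond these sums. The unmodified sampler therefore performs a form of secure aggregation. We show that the time scale $\eta^{-2}$ is sharp and determine exactly what becomes visible there. Finally, with unlimited observation, one client on a path or cycle identifies every potential up to an explicit symmetry.

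## 1 Introduction

Sampling algorithms that run without a server are often recommended on grounds of security. Their target is

$$\pi(x)\propto\exp\Big(-\sum_{i=1}^n f_i(x)\Big),\qquad x\in\mathbb R^d,$$

where $f_i$ encodes the private data of client $i$. Yuan et al. (2025) place the clients on a bipartite graph with parts $A$ and $B$ and apply blocked Gibbs sampling to

$$\hat\pi_f(x_1,\dots,x_n)\propto\exp\Big(-\sum_i f_i(x_i)-\sum_{a\in A,\,b\in B}\frac{\sigma_{ab}}{2\eta}|x_a-x_b|^2\Big).\tag{1}$$

Only samples cross the edges. They bound the bias and the mixing time, and they name security as an advantage over server-based samplers without quantifying it.

It is not evident that there is an advantage. Each message is driven by the gradient of a private potential. As $\eta$ decreases, the messages become both less noisy and more numerous. In noiseless gossip, a participant can reconstruct the inputs of distant nodes (El Mrini et al., 2024). We therefore ask: *what does a client learn from this sampler, and how long does it take?*

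The answer comes from viewing (1) as a network of stiff springs. A force on an unobserved client displaces the unobserved part of the network by $O(\eta)$. It is passed on to the observed clients in proportions given by harmonic measure. Two assignments of potentials that pass on the same forces are hard to tell apart. They differ mainly through a relative change of order $\eta$ in the effective stiffness of the springs, and detecting such a change takes $\eta^{-2}$ observations.

Our contributions are the following.

- If two families of potentials have the same *harmonic aggregates*, their transcripts over $K$ steps are within KL divergence $O(K\eta^2+\eta)$, with explicit dependence on the dimension and the graph (Theorem 4.2). Step-by-step composition gives only $O(K\eta)$, which does not vanish over one run. At the step size of Yuan et al. (2025), accuracy and this form of privacy improve together (Proposition 4.4).
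- For every network and every observed set, we characterize the pairs of families with a common target that can be distinguished at time scale $\eta^{-1}$, and those that can be distinguished at time scale $\eta^{-2}$ (Theorem 5.1).
- For fixed $\eta$, we solve the exact identification problem whenever the observed clients form a zero forcing set (Theorem 5.5).

None of these results requires Gaussian potentials.

## 2 Related works

**Gibbs sampling over networks.** Vono et al. (2022) and Yuan et al. (2023; 2025) study the mixing and bias of samplers of type (1). Our Lemma 3.2(a) is a contraction estimate of the kind used by Vono et al. To our knowledge, the information contained in a partial transcript has not been analyzed.

**Privacy of sampling and decentralized learning.** Wang et al. (2015) and Foulds et al. (2016) derive differential privacy from the randomness of posterior sampling. Cyffers & Bellet (2022) and Cyffers et al. (2022) show that a restricted view of a network amplifies differential privacy. These guarantees concern a change in one record or one client's data. Ours allows all hidden potentials to change at once, subject to a few linear constraints.

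Pasquini et al. (2023) and El Mrini et al. (2024) give attacks on decentralized learning. The recent preprint arXiv:2612.45970 bounds mutual information and counts identifiable combinations through a linear observation model. In our setting the hidden gradients are evaluated along a hidden nonlinear trajectory, and this produces the second time scale. Guarantees that reveal only sums are usually obtained by adding masks or correlated noise (Gade & Vaidya, 2016; Bonawitz et al., 2017; Allouah et al., 2024). We add nothing to the algorithm.

**Techniques.** The shifted process in Section 4 is in the spirit of shifted composition (Altschuler & Chewi, 2023). Products of harmonic functions appear in the linearization of Calderón (1980). Our change of variables in Section 5 is a nonlinear analogue of the transformation between conductivities and potentials used by Sylvester & Uhlmann (1987). Zero forcing is known to imply identifiability for linear and spin networks (Burgarth & Maruyama, 2009; van Waarde et al., 2018). Theorem 5.5 is a nonparametric counterpart for passive observation of a Gibbs sampler.

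## 3 Preliminaries

### 3.1 Problem setting

The graph is connected and bipartite, with $n\ge2$ vertices. The weights $\sigma_{ij}$ are symmetric and positive exactly on the edges. Put $s_i=\sum_j\sigma_{ij}$.

**Assumption 3.1.** All potentials are $\alpha$-strongly convex and $\beta$-smooth, and $0<s_*\le s_i\le1$ for every $i$.

This assumption holds throughout. We do not require a common minimizer.

Let $V_t=A$ for even $t$ and $V_t=B$ for odd $t$, and write $X^t=(x_i^t)_{i\in V_t}$. In step $t$, the clients in $V_t$ independently draw exact samples

$$x_i^t\sim\exp\Big(-f_i(x)-\frac{s_i}{2\eta}|x-m_i^t|^2\Big),\qquad m_i^t=\frac1{s_i}\sum_j\sigma_{ij}x_j^{t-1}.\tag{2}$$

Two steps form one iteration of Algorithm 2 of Yuan et al. (2025).

Fix a nonempty set $S$ of *observed* clients, and let $U$ be its complement. The *transcript* of length $K$ is $(x_j^t:0\le t\le K,\ j\in S\cap V_t)$. For a coalition that follows the protocol, $S$ consists of its members and their neighbors.

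Let $(Z_u)$ be the random walk with transition probabilities $P_{ij}=\sigma_{ij}/s_i$, and let $\tau=\min\{u\ge0:Z_u\in S\}$. For $j\in S$ and $r\in[0,1]$, set

$$\phi_{kj}(r)=\mathbf E_k\big[r^\tau\mathbf 1\{Z_\tau=j\}\big],\qquad H_{kj}=\phi_{kj}(1).$$

For $j,l\in S$, the *harmonic aggregates* and, for $C^2$ potentials, the *curvature aggregates* are

$$F_j^f=\sum_kH_{kj}f_k,\qquad M^f_{jl}(r,x)=\sum_k\phi_{kj}(r)\phi_{kl}(r)\nabla^2f_k(x).\tag{3}$$

We identify potentials, and harmonic aggregates, that differ by constants. Since $\sum_jF_j^f=\sum_if_i$, the harmonic aggregates determine $\pi$.

### 3.2 Notation

Write $W=(\sigma_{ij})$, $D=\operatorname{diag}(s_i)$ and $L=D-W$. These matrices act on the client index of vectors in $(\mathbb R^d)^n$. Let $R_{ij}$ be the effective resistance, and let $1-\lambda_2$ be the smallest positive eigenvalue of $L$. Our graph parameter is $\Gamma=n\max_{i,j}R_{ij}$. Since $R_{ij}=(e_i-e_j)^TL^+(e_i-e_j)$ and $\operatorname{tr}L^+=n^{-1}\sum_{i<j}R_{ij}$,

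$$2\le\Gamma\le\frac{2n}{1-\lambda_2},\qquad\frac1{1-\lambda_2}\le\operatorname{tr}L^+\le\Gamma.\tag{4}$$

We put $|x|_s^2=\sum_is_i|x_i|^2$. The matrix $P$ is self-adjoint and nonexpansive in this norm. For a random vector, $\|Y\|^2=\mathbf E|Y|^2$ and $\|Y\|_s^2=\mathbf E|Y|_s^2$. The symbol $\lesssim$ hides a constant that depends only on $s_*$.

### 3.3 Sampling background

We use two standard facts (Bakry et al., 2014). If $\nu$ is $a$-strongly log-concave, the Talagrand and log-Sobolev inequalities give

$$\frac a2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\frac1{2a}\mathbf E_\mu\Big|\nabla\log\frac\mu\nu\Big|^2.\tag{5}$$

If $Q\succ0$ and $-\log\nu(x)-\frac12\langle x,Qx\rangle$ is convex, the Brascamp–Lieb inequality gives $\operatorname{Cov}\nu\preceq Q^{-1}$.

**Lemma 3.2.**

(a) *Two copies of (2) can be coupled so that $\|X^t-Y^t\|_s\le(1+\eta\alpha)^{-t}\|X^0-Y^0\|_s$. The one-step laws from states $x$ and $y$ have KL divergence at most $|x-y|_s^2/(2\eta)$.*

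(b) *One can write*

$$X^t=PX^{t-1}+\sqrt\eta\,D^{-1/2}\xi^t-\eta D^{-1}g^t,\tag{6}$$

*where $\xi^t$ is standard Gaussian and independent of the past, and $\mathbf E[|g_i^t|^2\mid\text{past}]\le\mathbf E[|\nabla f_i(x_i^t)|^2\mid\text{past}]$.*

(c) *In stationarity, square-integrable functions of $(X^t)_{t\le0}$ and of $(X^t)_{t\ge2k}$ have correlation at most $(1+\eta\alpha)^{-2k}$ in absolute value.*

*Proof.* Moving the center in (2) from $m$ to $m'$ changes the score by $s_i(m'-m)/\eta$. Applying (5) with $a=\alpha+s_i/\eta$ gives (a). For (b), couple each draw optimally with $\nu=\mathcal N(m_i^t,(\eta/s_i)I)$ and apply (5) with $a=s_i/\eta$.

For (c), we use the argument of Ollivier (2009). The two-step kernel on part $A$ is self-adjoint. By (a), its $k$-th power maps each centered Lipschitz function to one of $L^2$ norm $O((1+\eta\alpha)^{-2k})$. By the spectral theorem and density, its norm on centered $L^2$ functions is at most $(1+\eta\alpha)^{-2}$. The Markov property finishes the proof. $\square$

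**Lemma 3.3.** *A vector $h$ satisfies $H^Th=0$ if and only if $h=-L\psi$ for some $\psi$ vanishing on $S$. In that case $\psi_U=-L_{UU}^{-1}h_U$ and $|\psi|\le\Gamma|h|$.*

*Proof.* The columns of $LH$ vanish on $U$, so $H^TL\psi=0$ whenever $\psi_S=0$. Given any $h$, define $\psi$ by the stated formula and $\psi_S=0$. Then $h+L\psi$ vanishes on $U$, and its restriction to $S$ equals $H^T(h+L\psi)=H^Th$. Finally, the diagonal entries of $L_{UU}^{-1}$ are the effective resistances to $S$, so $\|L_{UU}^{-1}\|_{\rm op}\le\operatorname{tr}L_{UU}^{-1}\le\Gamma$. $\square$

## 4 Analysis of a Single Run

In this section all clients start at a public point $x_0$. We write $\mathcal L_f^K$ for the law of the transcript, burn-in included.

**Assumption 4.1.** The families $f$ and $f'$ have the same harmonic aggregates. With $x_*$ the mode of their common target and

$$G^2=\frac{\beta^2d}\alpha+\beta^2n|x_0-x_*|^2+\sum_i\big(|\nabla f_i(x_*)|^2+|\nabla f_i'(x_*)|^2\big),$$

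the step size satisfies $2\eta\Gamma G^2\le d$.

**Theorem 4.2.** *Under Assumption 4.1, for every $K$,*

$$\mathrm{KL}(\mathcal L_f^K\,\|\,\mathcal L_{f'}^K)\lesssim K\eta^2\beta^2d\,\Gamma+\eta\Gamma G^2.$$

The proof uses the following moment bounds, established in Appendix A.1. Let $v=\sum_{a\in A}s_a=\sum_{b\in B}s_b$, and define the weighted mean $z^t=v^{-1}\sum_{i\in V_t}s_ix_i^t$.

**Lemma 4.3.** *Suppose Assumption 4.1 holds and $x_*=0$. Then $Y\sim\hat\pi_f$ satisfies $\|Y\|\le4\sqrt{d/\alpha}$. For $0\le u\le t\le u+2\Gamma$,*

$$\|X^t\|+\sqrt n\|z^t\|\lesssim G/\beta,\qquad\|X^t-z^u\mathbf 1\|+\sqrt n\|z^t-z^u\|\lesssim\sqrt{\eta d\Gamma}.$$

*Proof of Theorem 4.2.* Translate so that $x_*=0$. We shift the hidden coordinates of the $f$-chain so that it nearly follows the $f'$-dynamics.

Let $\delta_i=\nabla f_i'-\nabla f_i$, which is $2\beta$-Lipschitz. Put $\delta^u=(\delta_i(z^u))_{i\le n}$ for $u\ge0$, and $\delta^u=0$ for $u<0$. The aggregates agree, so $H^T\delta^u=0$. Lemma 3.3 gives $\delta^u=-L\psi^u$ with $\psi_S^u=0$. With $T=\lceil\Gamma\rceil$, define

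$$c^t=\frac1T\sum_{u=t-T}^{t-1}\psi^u,\qquad\tilde x_i^t=x_i^t+\eta c_i^t.$$

The processes $X$ and $\tilde X$ have the same initial state and the same transcript. Since $c^t$ depends only on earlier states, they also generate the same filtration.

Given the past, the law of $\tilde x_i^t$ is a translate of (2). Compare it with the $f'$-update from $\tilde X^{t-1}$. Up to sign, the difference of the two scores at $\tilde x_i^t$ is

$$e_i^t=\nabla f_i'(\tilde x_i^t)-\nabla f_i(x_i^t)+s_i\big(c_i^t-(Pc^{t-1})_i\big).$$

The last term equals $s_i(c_i^t-c_i^{t-1})+(Lc^{t-1})_i$. Hence

$$e_i^t=\big[\nabla f_i'(\tilde x_i^t)-\nabla f_i'(x_i^t)\big]+\frac1T\sum_{u=t-1-T}^{t-2}\big[\delta_i(x_i^t)-\delta_i^u\big]+\frac{s_i}T\big[\psi_i^{t-1}-\psi_i^{t-1-T}\big].\tag{7}$$

We bound the three terms as random vectors indexed by $V_t$.

Lemma 4.3 gives $\|\delta^u\|\lesssim G$. By Lemma 3.3 and Assumption 4.1, the first term has norm at most

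$$\beta\eta\|c^t\|\lesssim\beta\eta\Gamma G\le\beta\sqrt{\eta d\Gamma}.$$

Suppose $t>T$, so that all indices in (7) are nonnegative. The second term has norm at most $2\beta\max_u\|X^t-z^u\mathbf 1\|$. By Lemma 3.3, the third has norm at most $2\beta\sqrt n\|z^{t-1}-z^{t-1-T}\|$. Since $T+1\le2\Gamma$, both are $\lesssim\beta\sqrt{\eta d\Gamma}$. For $t\le T$, both are $\lesssim G$.

Data processing, the chain rule and (5) now yield

$$\mathrm{KL}(\mathcal L_f^K\|\mathcal L_{f'}^K)\le\frac\eta{2s_*}\sum_{t=1}^K\|e^t\|^2\lesssim\eta\big(K\beta^2\eta d\Gamma+TG^2\big).\qquad\square$$

Proposition 5.5 of Yuan et al. (2025) chooses the step size to make the bias $O(\epsilon)$. The same choice controls the leakage.

**Proposition 4.4.** *Let $f$ and $f'$ have the same harmonic aggregates, and suppose all their potentials are minimized at $x_0$. For $\epsilon\in(0,1)$, take*

$$\eta\le\frac{\alpha\epsilon^2(1-\lambda_2)}{4\beta^2dn},\qquad\ell=\log\frac{4d}{\eta\alpha\epsilon^2},\qquad K=2+\Big\lceil\frac\ell{\eta\alpha}\Big\rceil.$$

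*Then the law of $(X^{K-1},X^K)$ is within TV distance $\epsilon$ of $\hat\pi_f$, and $\mathrm{TV}(\mathcal L_f^K,\mathcal L_{f'}^K)\lesssim\epsilon\sqrt\ell$.*

*Proof.* Here $G^2=\beta^2d/\alpha$, so (4) gives $2\eta\Gamma G^2\le\epsilon^2$. In particular $\eta\alpha\le1$ and $K\eta\alpha\lesssim\ell$. Theorem 4.2 and Pinsker's inequality give the second claim.

By Lemmas 3.2(a) and 4.3 and the convexity of KL, the divergence of the law of $X^{K-1}$ from its stationary law is at most

$$\frac{8d}{\eta\alpha}(1+\eta\alpha)^{-2(K-2)}\le2\epsilon^2.$$

The last step draws from the exact conditional, so Pinsker's inequality gives the first claim. $\square$

*Remark* 4.5 (Simulation). Anyone who knows only the harmonic aggregates can choose an admissible family with those aggregates and run the sampler on it. This reproduces the coalition's entire view up to error $\tilde O(\epsilon)$. The guarantee is of the secure aggregation type: the aggregates themselves are not protected.

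## 5 Analysis of Long-term Observation

We now let the observer listen to the stationary chain. Write $\Delta_\eta(K)$ for the TV distance between the stationary transcripts of length $K$ under $f$ and $f'$. In this section, constants may depend on everything except $\eta$ and $K$, unless stated otherwise.

**Theorem 5.1.** *Let $f$ and $f'$ be families of $C^2$ potentials with the same target $\pi$. Let $\eta\to0$, with $K$ depending on $\eta$.*

1. *If the harmonic aggregates differ, then $\Delta_\eta(K)\to0$ when $K\eta\to0$, and $\Delta_\eta(K)\to1$ when $K\eta\to\infty$.*
2. *If the harmonic aggregates agree and $M^f\ne M^{f'}$, then $\Delta_\eta(K)\to0$ when $K\eta^2\to0$, and $\Delta_\eta(K)\to1$ when $K\eta^2\to\infty$.*
3. *If both kinds of aggregates agree, then $\Delta_\eta(K)\to0$ whenever $K\eta^2$ stays bounded.*

We begin with the behavior of the chain on a fixed window $0\le t\le T$, where $T\ge2$ is even. After exchanging the names of the parts if necessary, choose $o\in S\cap A$. Introduce the coordinates

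$$z=x_o^0,\qquad\omega_i^t=(x_i^t-z)/\sqrt\eta.$$

The *free chain* is the following centered Gaussian law for $\omega$, with expectation $\mathbf E_0$. The pair $(\omega^0,\omega^1)$ has density proportional to $e^{-\langle\omega,L\omega\rangle/2}$ on $\{\omega_o^0=0\}$, and $\omega^t=P\omega^{t-1}+D^{-1/2}\xi^t$ for $t\ge2$.

**Lemma 5.2.** *As $\eta\to0$, the density of $(z,\omega)$ converges pointwise to the product of $\pi$ and the density of the free chain. It is bounded by $Ce^{-c(|z|^2+|\omega|^2)}$.*

*For $t\ge2$, the conditional density of $\omega^t$ also converges pointwise to the free one. It is bounded by $Ce^{-c|\omega^t-w|^2}$ for some $w$ with $|w|\le C(1+|z|+|\omega^{t-1}|)$.*

**Lemma 5.3.** *Let $\chi\in C_c^\infty(\mathbb R^d)$, and let $\Phi$ be a polynomial of degree at most two with $\mathbf E_0\Phi=0$. Let $\Theta_k$ be the statistic $\Theta=\chi(z)\Phi(\omega)$ evaluated on the window $[2k,2k+T]$. For small $\eta$ and all $N$, $\operatorname{Var}\sum_{k<N}\Theta_k\le CN$.*

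Both lemmas are proved in Appendix A.2.

When the harmonic aggregates agree, choose the additive constants so that they agree exactly. Lemma 3.3 then gives $f'-f=-L\Psi$, where $\Psi_j=0$ for $j\in S$ and each $\Psi_i$ has a bounded continuous Hessian. Define

$$q_z(\omega)=\frac12\sum_{i,j}\sigma_{ij}\big\langle\omega_j-\omega_i,\nabla^2\Psi_i(z)(\omega_j-\omega_i)\big\rangle.$$

Write $q_z^t=q_z(\omega^{t-1},\omega^t)$, and set

$$Q_z=q_z^1-\mathbf E_0q_z^1+\sum_{t=2}^T\big(q_z^t-\mathbf E_0[q_z^t\mid\omega^{t-1}]\big).\tag{8}$$

The next lemma explains the role of the curvature aggregates.

**Lemma 5.4.** *Fix $z$. Then $M^f(\cdot,z)=M^{f'}(\cdot,z)$ if and only if $\mathbf E_0[\Phi Q_z]=0$ for every $T$ and every quadratic form $\Phi$ in the observed coordinates of $\omega$.*

*Proof.* First take $d=1$. Put $b_i=\Psi_i''(z)$ and $h=-Lb$, so that $h_i$ is the second derivative of $f_i'-f_i$ at $z$.

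Adding $\varepsilon q_z$ to the energy of the free chain changes its weights to $\sigma_{ij}(1+\varepsilon b_i+\varepsilon b_j)$. The score of this Gaussian family at $\varepsilon=0$ is $-Q_z$. Therefore $-\mathbf E_0[\Phi Q_z]$ is the derivative of the mean of $\Phi$. We denote such derivatives by a dot.

The observed quadratic forms are spanned by squares of differences of observed coordinates. With $p_k=P^kD^{-1}$, their means are

$$\mathbf E_0(\omega_j^{u+t}-\omega_l^u)^2=R_{jl}+2\sum_{k=0}^{t-1}p_k(j,l).\tag{9}$$

To verify (9), take the potentials $s_ix^2/2$ and put $r=1/(1+\eta)$. The stationary covariance is $\eta r\sum_{k\ge0}r^kp_k$, and $\mathbf E[X^t\mid X^{t-1}]=rPX^{t-1}$. The covariance at lag $t$ is thus $\eta r\sum_{k\ge t}r^kp_k$. Subtract the two, divide by $\eta$, and let $\eta\to0$ using Lemma 5.2. The first term in (9) is the variance of a difference under $e^{-\langle\omega,L\omega\rangle/2}$.

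Let $L_r=D-rW$ and $\mathcal G=L_r^{-1}=\sum_kr^kp_k$ for $0\le r<1$. We have $\dot s_i=2s_ib_i+h_i$, and hence

$$\dot L_r=\operatorname{diag}(b)L_r+L_r\operatorname{diag}(b)+\operatorname{diag}(h).$$

The strong Markov property gives $\mathcal G_{kl}=\sum_{j\in S}\phi_{kj}(r)\mathcal G_{jl}$ for $l\in S$. Write $M(r)=M^{f'}(r,z)-M^f(r,z)$. Since $b_S=0$,

$$\dot{\mathcal G}_{SS}=-\mathcal G_{SS}\,M(r)\,\mathcal G_{SS}.\tag{10}$$

For $j,l\in S$, the vector $y=L^+(e_j-e_l)$ is harmonic on $U$, so $y=Hy_S$. It follows that

$$\dot R_{jl}=-y^T\dot L_1y=-y_S^TM(1)y_S.\tag{11}$$

If $M\equiv0$, then (10) and (11) show that every derivative of (9) vanishes. Conversely, suppose these derivatives vanish. Comparing lags $t$ and $t+2$ gives $\dot p_t(j,l)=0$ for $j,l\in S$; entries of the other parity are identically zero. Since $\mathcal G_{SS}$ is invertible, (10) gives $M(r)=0$ for $r<1$, and continuity gives $M(1)=0$.

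For general $d$, the spatial coordinates of the free chain are independent copies of the scalar chain. By Wick's formula,

$$\mathbf E_0\big[\omega_j^t(\omega_l^u)^TQ_z\big]=\sum_i\theta_i\nabla^2\Psi_i(z),$$

where the scalars $\theta_i=\theta_i(j,t,l,u)$ are those for $d=1$. Apply the scalar result to each matrix entry. $\square$

*Proof of Theorem 5.1.* **Tests.** Suppose a statistic $\Theta$ as in Lemma 5.3 uses only observed coordinates, and its means under $f$ and $f'$ differ by at least $c\eta^{p/2}$. By Chebyshev's inequality, thresholding its time average has error probability $O(1/(K\eta^p))$. The two claims $\Delta_\eta\to1$ therefore reduce to finding such statistics for $p=1$ and $p=2$.

**Case 1.** By Lemma 5.2 and Scheffé's lemma, $\mathrm{TV}(\hat\pi_f,\hat\pi_{f'})\to0$. By (5), the two transition kernels have KL divergence $O(\eta)$ on average under $\hat\pi_f$. Thus $\Delta_\eta(K)\le o(1)+O(\sqrt{K\eta})$.

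For the test, let $\mathsf N$ be the covariance matrix of one spatial coordinate of $(\omega^0,\omega^1)$. It is the inverse of $L$ with row and column $o$ removed, padded with zeros. The vector $\delta(z)=(\nabla f_i'(z)-\nabla f_i(z))_i$ sums to zero, so $L\mathsf N\delta=\delta$. By Lemma 3.3, $(\mathsf N\delta)_j\not\equiv0$ for some $j\in S$.

Take $\Theta=\chi(z)\langle e,\omega_j\rangle$, where $e\in\mathbb R^d$ and $\omega_j$ is taken at time $0$ or $1$. Expanding $\exp(-\sum_if_i(z+\sqrt\eta\,\omega_i))$ to first order gives

$$\mathbf E_f\Theta-\mathbf E_{f'}\Theta=\sqrt\eta\int\chi\,\langle e,(\mathsf N\delta)_j\rangle\,d\pi+o(\sqrt\eta).$$

A suitable choice of $\chi$ and $e$ makes the integral nonzero.

**A change of variables.** From now on the harmonic aggregates agree. For small $\eta$, the map $J_i=\mathrm{id}+\eta\nabla\Psi_i$ is a diffeomorphism, and it is the identity for $i\in S$. Apply $J_i^{-1}$ to coordinate $i$ of the $f'$-chain. The transcript is unchanged. The resulting process is the stationary blocked Gibbs sampler for a density proportional to $e^{-\mathcal E}\hat\pi_f$. Using $f'-f=-L\Psi$, we obtain

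$$\begin{aligned}\mathcal E(x)={}&\sum_{i,j}\sigma_{ij}\big[\Psi_i(x_j)-\Psi_i(x_i)-\langle\nabla\Psi_i(x_i),x_j-x_i\rangle\big]\\&+\sum_i\big[f_i'(J_i(x_i))-f_i'(x_i)-\log\det\nabla J_i(x_i)\big]+\frac\eta2\langle\nabla\Psi(x),L\nabla\Psi(x)\rangle,\end{aligned}$$

where $\nabla\Psi(x)=(\nabla\Psi_i(x_i))_i$. At $x=z\mathbf 1+\sqrt\eta\,\omega$, Taylor's theorem gives

$$|\mathcal E|\le C\eta(1+|z|^2+|\omega|^2),\qquad\mathcal E/\eta\to q_z(\omega)+a(z),$$

for a function $a$ of at most quadratic growth.

Write $\mathcal E_t=\mathcal E(X^{t-1},X^t)$. On the window, the likelihood ratio of the transformed chain with respect to the $f$-chain is

$$\Lambda=\frac{e^{-\mathcal E_1}}{\mathbf E_fe^{-\mathcal E_1}}\prod_{t=2}^T\frac{e^{-\mathcal E_t}}{\mathbf E_f[e^{-\mathcal E_t}\mid X^{t-1}]}.$$

Apply the bounds of Lemma 5.2 and dominated convergence to the denominators. This gives

$$|\log\Lambda|\le C\eta(1+|z|^2+|\omega|^2),\qquad\frac{1-\Lambda}\eta\to\bar a(z)+Q_z(\omega).\tag{12}$$

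Here $\bar a$ is $a(z)+\mathbf E_0q_z^1$ centered under $\pi$, and it does not depend on $T$. For small $\eta$, the density of $(z,\omega)$ times $1+\eta^{-2}(1-\Lambda)^2$ is bounded by a fixed Gaussian function. This justifies the limits below.

**The test in case 2.** Lemma 5.4 provides $T$, $z_0$ and a centered observed quadratic $\Phi$ with $\mathbf E_0[\Phi Q_{z_0}]\ne0$. This expectation is continuous in $z_0$. For a nonnegative bump function $\chi$ concentrated near $z_0$, (12) gives

$$\frac{\mathbf E_f\Theta-\mathbf E_{f'}\Theta}\eta\to\int\chi(z)\,\mathbf E_0[\Phi Q_z]\,\pi(dz)\ne0.$$

**Indistinguishability in cases 2 and 3.** Let $\mathcal F$ be generated by $X^0$, $X^T$ and the transcript on the window. Put $\kappa_T=\mathbf E_f(\mathbf E_f[\Lambda\mid\mathcal F]-1)^2$.

Give the observer the full states at times $0,T,2T,\dots$, using the transformed chain in the case of $f'$. By the Markov property, stationarity, the chain rule and $\mathrm{KL}\le\chi^2$,

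$$2\Delta_\eta(K)^2\le(1+K/T)\,\kappa_T.\tag{13}$$

Dominated convergence, applied first in the hidden variables and then in the remaining ones, gives

$$\eta^{-2}\kappa_T\to\int\Big(\bar a(z)^2+\mathbf E_0\big(\mathbf E_0[Q_z\mid\mathcal F]\big)^2\Big)\pi(dz).\tag{14}$$

Taking $T=2$ completes case 2.

In case 3 we show that (14) is bounded uniformly in $T$. Let $\xi$ collect the independent standard Gaussians that generate the free chain. Write $Q_z=\langle\xi,\mathsf Q\xi\rangle-\operatorname{tr}\mathsf Q$ with $\mathsf Q$ symmetric.

Let $\check\omega^t$ be $\omega^t$ minus its weighted mean. Up to a constant, the $t$-th summand of (8) is a quadratic form in $(\check\omega^{t-1},\xi^t)$ with bounded coefficients. Since $P$ strictly contracts mean-zero vectors on either part (Appendix A.1), $\sum_t|\check\omega^t|^2\le C|\xi|^2$. Hence $\|\mathsf Q\|_{\rm op}\le C$ uniformly in $T$ and $z$.

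Conditioning on $\mathcal F$ compresses $\mathsf Q$ to an orthogonal sum $\mathcal O\oplus\mathcal O'$. Here $\mathcal O$ corresponds to the transcript, and $\dim\mathcal O'\le2nd$. By Lemma 5.4, the compression to $\mathcal O$ is zero. The full compression therefore has rank at most $4nd$, and

$$\mathbf E_0\big(\mathbf E_0[Q_z\mid\mathcal F]\big)^2\le8nd\,\|\mathsf Q\|_{\rm op}^2.$$

If $K\eta^2$ is bounded, (13) now gives $\limsup\Delta_\eta(K)^2\le C/T$ with $C$ independent of $T$. Let $T\to\infty$. $\square$

By Lemma 3.2(a), a burn-in of $O(\eta^{-1}\log\eta^{-1})$ steps brings the chain within $o(1)$ of stationarity. Case 2 therefore also shows that the order $K\eta^2$ in Theorem 4.2 cannot be improved.

We finish with fixed $\eta$ and unlimited observation. For $c\in(\mathbb R^d)^n$ with $c_S=0$, define

$$f_i^c(x)=f_i(x+c_i)+\eta^{-1}\langle(Lc)_i,x\rangle.$$

The set $S$ is *zero forcing* if it can be grown to the whole graph by repeatedly adding a vertex that is the only outside neighbor of some current member.

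**Theorem 5.5.** *Fix $\eta>0$.*

1. *The families $f$ and $f^c$ have the same stationary transcript laws. For any prescribed points $(a_k)_{k\in U}$, exactly one $c$ makes $a_k$ the minimizer of $f_k^c$ for every $k\in U$.*
2. *Suppose $S$ is zero forcing. If $f$ and $f'$ have the same stationary transcript laws for all $K$, then $f'=f^c$ for some $c$ with $c_S=0$.*

The proof is in Appendix A.3. The map $f\mapsto f^c$ leaves a coalition's own potentials unchanged. Without prior knowledge of the potentials, the minimizers of unobserved clients are therefore never identified from the stationary chain. If all minimizers are known to equal the coalition's own, as in Yuan et al. (2025), then $c=0$ and part 2 identifies every potential.

## 6 Examples

The following cases can be computed exactly. Cycles and binary trees carry equal weights.

**Two Gaussian nodes.** Let $d=1$, $\sigma_{12}=1$, $S=\{1\}$ and $f_i(x)=a_ix^2/2$. Put $\rho_i=(1+\eta a_i)^{-1}$. The transcript is autoregressive, with coefficient and innovation variance

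$$\rho_1\rho_2=1-\eta(a_1+a_2)+O(\eta^2),\qquad\eta(\rho_1+\rho_1^2\rho_2)=2\eta-\eta^2(3a_1+a_2)+O(\eta^3).$$

The drift reveals $a_1+a_2$ at time scale $\eta^{-1}$. The variance separates $a_1$ from $a_2$ at time scale $\eta^{-2}$.

**Stars and trees.** The hub of a star observes every client, so each $f_i$ is itself an aggregate. On a general tree, the aggregates of one curious client are its own potential and the sums over the branches attached to it. During $o(\eta^{-2})$ steps, a leaf asymptotically learns nothing beyond $\pi$ and its own potential. This makes precise the advantage of trees over servers.

**Cycles.** Let client $0$ be curious on an even cycle $0,1,\dots,n-1$. Its harmonic aggregates are equivalent to $f_0$, $\sum_kf_k$ and $\sum_kkf_k$. For $1\le k\le n-2$, the function $\phi_{k1}$ vanishes to order exactly $k-1$ at $r=0$. The functions $\phi_{k1}^2$ are thus linearly independent, and the curvature aggregates determine every Hessian. Moreover, $S$ is zero forcing. The last two conclusions also hold for one curious client on a path.

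**Perfect binary trees.** Let the root be curious. Then $\phi_{kj}$ depends only on the branch and level of $k$, and different levels have different orders of vanishing. The curvature aggregates are equivalent to the sums of Hessians over each level of each branch. Now exchange two potentials whose difference is not affine.

| Positions of the two clients | Steps needed to detect the exchange |
|---|---|
| Different branches | Order $\eta^{-1}$ |
| Same branch, different levels | Order $\eta^{-2}$ |
| Same branch and level | $O(\eta^{-2})$ steps do not suffice |

## 7 Conclusions

During one run, the client-only Gibbs sampler reveals essentially only the harmonic aggregates, and the excess vanishes with the step size. This protection lasts for order $\eta^{-1}$ relaxation times, after which the curvature aggregates become visible.

Our analysis covers passive observers and exact conditional draws. It does not determine the detection time in case 3 of Theorem 5.1, the optimal graph factor in Theorem 4.2, or exact identifiability for sets that are not zero forcing.

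## A Appendix

### A.1 Proof of Lemma 4.3

Assumption 4.1 implies $\eta\Gamma\beta^2\le\alpha/2$ and $\eta\Gamma G\le\sqrt{\eta d\Gamma}$. Write $\nabla f(y)=(\nabla f_i(y_i))_i$.

**The stationary law.** Let $\bar Y=n^{-1}\sum_iY_i$. Brascamp–Lieb gives $\operatorname{Cov}Y\preceq(\alpha I+L/\eta)^{-1}$. Hence the covariance of $Y-\bar Y\mathbf 1$ has trace at most $\eta d\operatorname{tr}L^+$. Integration by parts gives $L\,\mathbf EY=-\eta\,\mathbf E\nabla f(Y)$. By (4),

$$\|Y-\bar Y\mathbf 1\|\le\sqrt{\eta d\Gamma}+\eta\Gamma(G+\beta\|Y\|)\le2\sqrt{\eta d\Gamma}+\eta\Gamma\beta\|Y\|.$$

Next integrate by parts against the vector field $y\mapsto\bar y\mathbf 1$, whose divergence is $d$. Since $L\mathbf 1=0$ and $\sum_i\nabla f_i(0)=0$,

$$d=\mathbf E\langle\bar Y\mathbf 1,\nabla f(Y)-\nabla f(0)\rangle\ge\alpha\|Y\|^2-\beta\|Y\|\,\|Y-\bar Y\mathbf 1\|\ge\frac\alpha2\|Y\|^2-\sqrt{2\alpha d}\,\|Y\|.$$

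Thus $\|Y\|\le4\sqrt{d/\alpha}$.

**The size of the iterates.** Couple $X$ with a stationary chain by Lemma 3.2(a). This gives $\|X^t\|\lesssim\sqrt{d/\alpha}+\sqrt n|x_0|\lesssim G/\beta$. The bound on $z^t$ follows from $\sqrt v|z^t|\le|X^t|_s$ and $v\ge ns_*/2$. In particular, the drift in (6) satisfies $\|g^t\|\lesssim G$.

**The spread.** The map $P$ from one part to the other preserves the weighted mean. A mean-zero vector on one part is orthogonal to the eigenvectors of $P$ with eigenvalues $\pm1$. The spectrum of $P$ is symmetric. Since $D\preceq I$, the ordered eigenvalues of $I-P$ dominate those of $L$. By (4), $P$ therefore contracts mean-zero vectors by the factor $1-1/\Gamma$, and

$$\sum_{\lambda\ne\pm1}\frac1{1-\lambda^2}=\sum_{\lambda\ne\pm1}\frac1{1-\lambda}\le\Gamma,$$

where the sums run over the eigenvalues of $P$.

Subtract weighted means in (6) and iterate from $X^0-z^0\mathbf 1=0$. The Gaussian terms are independent, and we bound the drift terms by the triangle inequality:

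$$\|X^t-z^t\mathbf 1\|\lesssim\sqrt{\eta d\Gamma}+\eta\Gamma G\lesssim\sqrt{\eta d\Gamma}.$$

Taking weighted means in (6) instead gives

$$\sqrt v\,\|z^t-z^u\|\lesssim\sqrt{\eta d(t-u)}+\eta(t-u)G\lesssim\sqrt{\eta d\Gamma}.$$

The triangle inequality completes the proof. $\square$

### A.2 Proofs of Lemmas 5.2 and 5.3

*Proof of Lemma 5.2.* The density of $(z,\omega^0,\omega^1)$ is proportional to

$$\exp\Big(-\sum_if_i(z+\sqrt\eta\,\omega_i)-\tfrac12\langle\omega,L\omega\rangle\Big).$$

The potentials are bounded below and $\omega_o^0=0$, so this is at most $Ce^{-f_o(z)-c|\omega|^2}$. It converges pointwise, and its integral converges by domination.

For $t\ge2$, the conditional density of $\omega_i^t$ at $y$ is proportional to

$$\exp\Big(-f_i(z+\sqrt\eta\,y)-\frac{s_i}2|y-(P\omega^{t-1})_i|^2\Big).$$

It converges to the free conditional density. Its potential has Hessian between $s_iI$ and $(s_i+\eta\beta)I$, and its mode has norm at most $C(1+|z|+|\omega^{t-1}|)$. This proves the conditional bound.

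The joint bound follows by induction on $t$, using $|y-w|^2\ge\varepsilon(\frac12|y|^2-|w|^2)$ with a sufficiently small $\varepsilon\in(0,1)$ at each step. $\square$

*Proof of Lemma 5.3.* Successive windows form a Markov chain, with transition operator $\mathsf P_\eta$. Let $\mathsf P_0$ be the corresponding operator on $\omega$ for the free dynamics. It describes a linear Gaussian recursion. The powers of its linear part decay geometrically, because $P$ contracts mean-zero vectors. By Lemma 5.2 and stationarity, it preserves the law of the free chain. Therefore

$$\tilde\Phi=\sum_{k\ge0}\mathsf P_0^k\Phi$$

is a polynomial of degree at most two, and $\tilde\Phi-\mathsf P_0\tilde\Phi=\Phi$.

Put $\Xi=\chi(z)\tilde\Phi(\omega)$. Moving to the next window changes $z$ by $\sqrt\eta\,\omega_o^2$. By (6), the next value of $\omega$ differs from its free update by at most $C\sqrt\eta(1+|z|+|\omega|)$ in conditional $L^2$ norm. The conditional Cauchy–Schwarz inequality and Lemma 5.2 then give

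$$\Theta=\Xi-\mathsf P_\eta\Xi+\mathcal R,\qquad\|\mathcal R\|\le C\sqrt\eta,$$

where $\mathcal R$ is a function of one window.

Summed over $N$ windows, $\Xi-\mathsf P_\eta\Xi$ is a martingale plus two boundary terms, so it has variance $O(N)$. By Lemma 3.2(c), the sum of the remainders has variance at most $CN\|\mathcal R\|^2/\eta=O(N)$. $\square$

### A.3 Proof of Theorem 5.5

**Part 1.** Expanding (1) shows that $\hat\pi_{f^c}$ is the law of $Y-c$ for $Y\sim\hat\pi_f$. The two stationary chains are thus translates of each other, and they agree on $S$. The conditions $\nabla f_k^c(a_k)=0$ for $k\in U$ are the optimality conditions for the strongly convex function

$$c_U\mapsto\sum_{k\in U}f_k(a_k+c_k)+\frac1{2\eta}\langle c,Lc\rangle.$$

They have exactly one solution.

**Part 2.** Extend the stationary chains to $t\in\mathbb Z$. Each pair of consecutive states has law (1), so the time-reversed chain also follows (2). The update density of client $j$ has the form

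$$\kappa_j(y\mid m)=\frac{u_j(y)\,e^{s_j\langle y,m\rangle/\eta}}{Z_j(m)},\qquad u_j(y)=e^{-f_j(y)-s_j|y|^2/(2\eta)}.$$

It is bounded uniformly in $(y,m)$. We use two consequences.

*(A) The law of $(x_j^t,x_j^{t+2})$ determines $f_j$ up to an affine function.* Given $X^{t+1}$, these variables are independent draws from the same kernel. Their joint density is therefore $u_j(x)u_j(y)$ times a positive continuous function of $x+y$. If the laws under $f$ and $f'$ agree, then $h=f_j'-f_j$ satisfies $h(x)+h(y)=h(x+y)+h(0)$. Since $h$ is continuous, it is affine.

*(B) Known kernels can be inverted.* Suppose that, given $(m_1,\dots,m_p,O)$, the variables $y_1,\dots,y_p$ are independent draws from known kernels of the above form, with centers $m_1,\dots,m_p$. Then the law of $(y,O)$ determines that of $(m,O)$. Indeed, restrict to an event $\{O\in E\}$ and divide the density of $y$ by $\prod_lu_l(y_l)$. The result is an everywhere finite Laplace transform of the measure $\mathbf P(m\in dm,\,O\in E)/\prod_lZ_l(m_l)$, and it determines this measure.

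Now choose a forcing sequence $S=S_0\subset S_1\subset\dots\subset S_N$ that ends with the whole graph. Here $S_p=S_{p-1}\cup\{k_p\}$, where $k_p$ is the only neighbor of some $j_p\in S_{p-1}$ outside $S_{p-1}$. We prove by induction on $p$ that, after replacing $f$ by a suitable $f^c$:

- $f_{j_l}=f'_{j_l}$ for all $l\le p$;
- for all $a<b$, the law of $\big(X^a_{S_p},(X_S^t)_{a\le t\le b},X^b_{S_p}\big)$ is the same under $f$ and $f'$.

The case $p=0$ is the hypothesis. Assume the statement for $p-1$.

By (A), $f_{j_p}'-f_{j_p}$ is affine. A shift $c$ supported at $k_p$ adds $-\eta^{-1}\sigma_{j_pk_p}\langle c_{k_p},x\rangle$ to $f_{j_p}$, so we can choose it to remove the linear part of this difference. The shift does not change the process on $S_{p-1}$. It also leaves $f_{j_l}$ unchanged for $l<p$, because $j_l$ and all its neighbors lie in $S_{p-1}$. This proves the first item.

Given $(X^t)_{a\le t\le b}$, the draws of $j_1,\dots,j_p$ at times $a-1$ and $b+1$ are independent. Their kernels now agree for the two families, and their centers are coordinates of $PX^a$ and $PX^b$. Apply the induction hypothesis on $[a-1,b+1]$, and then (B). It follows that these centers and $(X_S^t)_{a\le t\le b}$ have the same joint law under both families.

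The center of $j_l$ is a known linear combination of $x_{k_l}$, with a nonzero coefficient, and of coordinates in $S_{l-1}$. Solving in the order $l=1,\dots,p$ recovers $X^a_{S_p}$ and $X^b_{S_p}$. This proves the second item.

Finally, take $p=N$ and $b=a+1$. Successive shifts compose to a single shift, so $\hat\pi_{f^c}=\hat\pi_{f'}$ for some $c$ with $c_S=0$. By (1), $f'=f^c$ up to additive constants. $\square$
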